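# A Single Ratio of Determinants Approximates Polynomially Many Separated Latent Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The determinant-ratio point process (DRPP) weights a subset $A$ of $N$ items by $\det K[A]/\det S[A]$, where $K$ and $S$ are positive definite. It was proposed as a model of attraction caused by shared latent structure, but its expressive power has been analyzed only through pairwise interactions. We study entire distributions. Our main theorem concerns arbitrary mixtures of $C$ product distributions whose mean vectors are at least $\delta N$ apart in $\ell_1$. DRPPs approximate every such mixture to total variation error $4\exp(-\Omega(\delta^6N/C^{20}))$, so for fixed $\delta$ one DRPP can imitate $N^{1/21}$ latent classes. In contrast, when $C$ is fixed and a growing number of items distinguish all classes, a determinantal point process with an arbitrary real kernel captures exactly two classes in the limit. The usual nonsymmetric model captures one, whatever its rank. DRPPs also approximate, in total variation, every smooth mean-field interaction among a fixed number of groups. These constructions use full-rank, ill-conditioned kernels. With condition numbers independent of $N$, DRPPs still approximate every continuous function of pooled bounded features, to any fixed error per item in the log weight.

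## 1 Introduction

Determinantal point processes (DPPs) with symmetric kernels describe diverse subsets, but they cannot make items positively correlated (Kulesza and Taskar, 2012). Two extensions remove this restriction with about $N^2$ parameters each. The nonsymmetric DPP (NDPP) of Gartrell et al. (2019) adds a skew-symmetric part to the kernel. The DRPP of Ishibashi, Kawashima and Hino (2026) divides by a second determinant.

Ishibashi et al. argue that the ratio is better suited to attraction that comes from latent groups. Their theorems concern the interaction of two items and fix the symmetric part of the NDPP. They leave higher-order interactions and general NDPP lower bounds open. The underlying question is which latent structures each family can reproduce as a full distribution.

The basic test is the latent class model (Lazarsfeld and Henry, 1968). A customer belongs to one of $C$ hidden classes and then selects items independently, with a probability that depends on both the class and the item. Although a DRPP is itself a mixture of DPPs, its mixing law is dictated by the kernels, so that representation gives no way to prescribe the classes.

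We show that they can nevertheless be prescribed. If the classes are well separated and $C$ is at most a small power of $N$, DRPPs match the model with vanishing total variation error, for all values of its $CN$ item parameters (Theorem 1). For fixed $C$ the error is exponentially small, and no hidden items are used. We also find the exact limiting error of DPPs when many items distinguish all classes (Theorem 4). For example, take a fixed number $C\ge2$ of equally likely classes, with item probabilities drawn independently and uniformly from $[0,1]$. Almost surely, the best errors are as follows.

| Family | Total variation error as $N\to\infty$ |
|---|---|
| Symmetric DPP, or NDPP of any rank | $1-1/C+o(1)$ |
| DPP with an arbitrary real kernel | $1-2/C+o(1)$ |
| DRPP | $e^{-\Omega(N)}$ |

The extra power comes from cancellation. When $K$ and $S$ degenerate at the same rates, the divergent factors cancel in the ratio. The leading coefficients that remain can be chosen to compute functions of $A$. The same method gives mean-field interactions of any sign and order among finitely many groups (Theorem 2). A weaker form of universality holds for well-conditioned kernels (Theorem 3).

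## 2 Related work

The closest work is Ishibashi et al. (2026). They realize clustered pairwise attraction by a DRPP of low attraction rank, and show that an NDPP with the same repulsion component needs rank linear in $N$. They also show that strong nontransitive attraction requires help from $K$. We know of no earlier theorem on approximating full distributions by DRPPs.

Anzai and Hino (2026) study approximation by symmetric DPPs and show that a product distribution is optimal for weakly positively associated targets. Poinas (2026) develops the theory of DPPs with arbitrary kernels. Huang and Oeding (2017) classify matrices whose principal minors depend only on their size, and show that these minors satisfy Hankel relations. That fact is the algebraic core of Theorem 4. We reprove the limiting form we need and turn it into a statement about total variation. Probabilistic generating circuits (Zhang et al., 2021) contain finite mixtures by construction. Agarwal and Bläser (2024) express arithmetic formulas as affine projections of DPPs, which involves auxiliary items and substitutions for variables.

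Our degenerations have classical ancestors. Graded matrices govern flat limits of kernels (Barthelmé and Usevich, 2021). Degenerating flag minors to single monomials is standard in the study of flag varieties (Kogan and Miller, 2005). Al Ahmadieh et al. (2024) describe the possible orders of magnitude of principal minors of positive definite matrices. In our ratios these orders cancel, and the object of interest is the leading coefficient.

## 3 Approximation Power of DRPPs

### 3.1 Definitions and Limits of DRPPs

Let $\Omega=[N]=\{1,\dots,N\}$. We write $M[A,B]$ for a submatrix and $M[A]=M[A,A]$. Empty determinants equal one. A DRPP is a law proportional to $\det K[A]/\det S[A]$ with real $K,S\succ0$, and a $k$-DRPP is a DRPP conditioned on $|A|=k$. For a family $\mathcal F$ of laws, put $d(P,\mathcal F)=\inf_{Q\in\mathcal F}\mathrm{TV}(P,Q)$.

**Definition 1.** A function $w:2^\Omega\to[0,\infty)$ is *attainable* if it is a pointwise limit of functions $a\det K[A]/\det S[A]$ with $a>0$ and $K,S\succ0$.

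Normalizing a nonzero attainable function gives a limit of DRPPs. Limits of attainable functions are attainable. So are products of attainable functions on disjoint sets of items, by taking block-diagonal kernels.

**Definition 2.** For a square matrix $V$ with rows indexed by a set $G$, and for $B\subseteq G$, let $\Delta_V(B)$ be the minor on the rows $B$ and the first $|B|$ columns. A *flag weight* on $G$ is a pointwise limit of functions $a(\Delta_V(B)/\Delta_U(B))^2$, where $a>0$ and no $\Delta_U(B)$ vanishes.

The constant $1$ is a flag weight, as $V=U$ shows. Limits of flag weights are flag weights. Scaling the rows of $V$ multiplies a flag weight by any product $\prod_{i\in B}e^{\alpha_i}$. Scaling column $j$ by $\sqrt{f(j)/f(j-1)}$ and $a$ by $f(0)$ multiplies it by $f(|B|)$. This works for every positive $f$, and hence for every nonnegative $f$.

The first lemma says that a DRPP can sort part of its input before passing it to another DRPP. For an ordered set $G\subseteq\Omega$, let $\sigma_G(A)$ be obtained from $A$ by replacing $A\cap G$ with the first $|A\cap G|$ items of $G$.

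**Lemma 1.** If $w$ is attainable and $\omega$ is a flag weight on $G$, then $A\mapsto\omega(A\cap G)\,w(\sigma_G(A))$ is attainable.

*Proof.* By taking limits, we may assume that $w=\det K[\cdot]/\det S[\cdot]$ and $\omega=(\Delta_V/\Delta_U)^2$ with $V$ invertible. Identify the columns of $V$ with the ordered items of $G$, and put $X=V\operatorname{diag}(\tau,\tau^2,\dots,\tau^{|G|})\oplus I$. The Cauchy–Binet formula gives
$$\det(XKX^\top)[A]=\sum_{J,J'}\det X[A,J]\,\det K[J,J']\,\det X[A,J'].$$
The minor $\det X[A,J]$ vanishes unless $J\setminus G=A\setminus G$. Among the remaining $J$, its power of $\tau$ is smallest exactly at $J=\sigma_G(A)$. With $k=|A\cap G|$, we obtain
$$\det(XKX^\top)[A]=\tau^{k(k+1)}\Big(\Delta_V(A\cap G)^2\det K[\sigma_G(A)]+O(\tau)\Big).\tag{1}$$
Do the same with $U$ and $S$, divide, and let $\tau\to0$. ∎

Taking $w=1$ shows that every flag weight is attainable. In particular, every exchangeable law is a limit of DRPPs.

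The second lemma supplies many flag weights. Let $G=[n]$, and fix integers $m(0),\dots,m(n)$ with $m(k)-m(k+1)\in\{0,1\}$. Associate with $B\subseteq G$ the path
$$y_t=m(|B|)+|B\cap[t]|,\qquad 0\le t\le n.$$
Fix a set of *boundaries* in $\{0,\dots,n\}$ that includes $0$ and $n$. Two consecutive boundaries $s<s'$ define a *block* $Z=(s,s']$. For an array $v\in\mathbb R^{G\times\mathbb Z}$, put
$$v_Z(B)=\det v\big[B\cap Z,\ (y_s,y_{s'}]\big].$$

**Lemma 2.** Let $u,v$ be arrays such that no $u_Z(B)$ vanishes. For any nonnegative functions $f$ and $F_t$, the following is a flag weight:
$$f(|B|)\prod_{\text{boundaries }t}F_t(y_t)\prod_{\text{blocks }Z}\Big(\frac{v_Z(B)}{u_Z(B)}\Big)^2.\tag{2}$$

*Proof.* The integer intervals $I_k=(m(k),m(k)+k]$ are nested. Index the columns by $I_n$, ordered so that the first $k$ of them form $I_k$. Let $\beta(i)$ be the number of the block containing $i$, and set $V_{ij}=R^{\beta(i)j}v_{ij}$ and $U_{ij}=R^{\beta(i)j}u_{ij}$.

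By the rearrangement inequality, a term of $\Delta_V(B)$ has the highest power of $R$ exactly when earlier blocks use smaller columns. In these terms, the block $(s,s']$ uses the columns $(y_s,y_{s'}]$. Hence
$$\Delta_V(B)=\pm R^{e(B)}\Big(\prod_Zv_Z(B)+O(1/R)\Big)$$
for some integer $e(B)$. The same holds for $U$ with the same exponent. Letting $R\to\infty$ gives the last product in (2).

For positive $F_t$, multiply $v_{ij}$ by $\sqrt{F_t(j)/F_t(j-1)}$ in every row $i\le t$. These rows use exactly the columns $(y_0,y_t]$, so the weight is multiplied by $F_t(y_t)/F_t(y_0)$. Both $F_t(y_0)$ and $f$ are functions of $|B|$, so they can be inserted freely. Nonnegative $F_t$ follow by taking limits. ∎

**Corollary 1.** For disjoint $G_1,G_2$ and any $g\ge0$, the function $g(|A\cap G_1|,|A\cap G_2|)$ is attainable.

*Proof.* We may assume $g>0$. List $G_1$ before $G_2$, and use Lemma 2 with $m=0$, singleton blocks and $u=1$. Set $F_{|G_1|}(y)=g(y,0)$. If $i$ is the $j$th item of $G_2$, set $v_{iy}^2=g(y-j,j)/g(y-j,j-1)$ wherever this is defined. Set all other factors to one. The product telescopes to the desired value whenever $A\cap G_2$ is an initial segment of $G_2$. Now apply Lemma 1 to $G_2$ with $\omega=1$. ∎

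### 3.2 DRPP as a Latent Class Model

For $p_c\in[0,1]^N$, let $P_c(A)=\prod_{i\in A}p_{ci}\prod_{i\notin A}(1-p_{ci})$. A *latent class model* is a mixture $P=\sum_{c=1}^C\pi_cP_c$.

**Theorem 1.** Let $P$ be a latent class model with $C\ge2$ classes such that $\|p_c-p_{c'}\|_1\ge\delta N$ for all $c\ne c'$. Then
$$d(P,\mathrm{DRPP})\le4\exp\Big(-\frac{\delta^6N}{10^9\,C^{20}}\Big).$$

*Proof.* See Appendix A.1.

The constants are not optimized. The idea is that, under class $c$, the path $y_t$ follows a straight line. An item can then read the class from the height of the path and apply the odds of that class. The nesting of the intervals $I_k$ forces the lines to cross, and near a crossing the height no longer identifies the class. There we use a Vandermonde block that switches exactly between the odds of the two classes. A convex penalty removes the paths that change lines.

The separation assumption cannot simply be dropped. On five items, DRPPs form a semialgebraic set of dimension at most $25$ in a simplex of dimension $31$, so some law lies outside their closure. That law is a mixture of $32$ point masses. Adding items that are never selected does not reduce its distance from the DRPPs, because a DRPP conditioned on $A\subseteq[5]$ is again a DRPP.

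### 3.3 Interactions of Any Sign and Order

For a partition $\Omega=\Omega_1\sqcup\dots\sqcup\Omega_T$, let $n(A)$ be the vector of counts $n_t=|A\cap\Omega_t|$.

**Theorem 2.** Fix $T$ and $\Phi\in C^\infty(\mathbb R^T)$, and let
$$P(A)\propto\exp\Big(\sum_{i\in A}\alpha_i+N\Phi\big(n(A)/N\big)\Big).$$
Then $d(P,\mathrm{DRPP})=O(N^{-1/(T+3)^2})$, uniformly over partitions and $\alpha\in\mathbb R^N$. The same bound holds, uniformly in $k$, for approximating $P(\cdot\mid|A|=k)$ by $k$-DRPPs.

*Proof.* See Appendix A.2.

The choice $\Phi(x)=x^\top Jx$ allows every signed pattern $J$, including attraction between groups with neutrality inside them. Thus transitivity places no restriction on DRPPs in this regime, where each pair interacts with strength $O(1/N)$.

Theorems 1 and 2 give no control of the conditioning of the kernels. The next result does, at the price of a weaker approximation. It covers energies built by pooling item features, as in Deep Sets (Zaheer et al., 2017).

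**Theorem 3.** Let $\Phi$ be continuous on $[-1,1]^r$ with $\Phi(0)=0$, and let $\eta>0$. There are $\kappa$ and $N_0$ with the following property. For all $N\ge N_0$ and all features $\varphi_1,\dots,\varphi_N\in[-1,1]^r$, there are $K,S$ with eigenvalues in $[1/\kappa,\kappa]$ such that
$$\max_{A\subseteq\Omega}\Big|\frac1N\log\frac{\det K[A]}{\det S[A]}-\Phi\Big(\frac1N\sum_{i\in A}\varphi_i\Big)\Big|\le\eta.$$

*Proof.* See Appendix A.3.

The Kullback–Leibler divergence between this DRPP and the law proportional to $e^{N\Phi}$ is therefore at most $2\eta N$, in both directions. In the standard form of Ishibashi et al., the ridge parameters $\epsilon_K,\epsilon_S$ can be taken to be $\kappa^{-2}$, independently of $N$.

## 4 Comparison of DRPP and NDPP

Call a law $Q$ *determinantal* if $Q(A\supseteq B)=\det M[B]$ for all $B$, for some real matrix $M$. Let $\mathrm{Det}$ denote this family. It contains every law proportional to $\det L[A]$, with $M=L(I+L)^{-1}$. Let $\mathrm{NDPP}$ be the subfamily of these laws with $L+L^\top\succeq0$. This is the model of Gartrell et al. (2019), with no restriction on ranks or on the symmetric part.

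**Theorem 4.** Let $P_N$ be latent class models on $N$ items with a fixed number $C\ge2$ of classes and fixed weights $\pi_1\ge\dots\ge\pi_C$. Suppose that, for some $\eta>0$, the number of items $i$ with $\min_{c\ne c'}|p_{ci}-p_{c'i}|\ge\eta$ tends to infinity. Then
$$d(P_N,\mathrm{NDPP})\to1-\pi_1,\qquad d(P_N,\mathrm{Det})\to1-\pi_1-\pi_2.$$

*Proof.* See Appendix A.4.

Asymptotically, an NDPP can do no better than the product law of the largest class. Marginals of determinantal laws are determinantal, so hidden items do not improve the second limit. For independent uniform item probabilities, the hypotheses of Theorem 1 (with $\delta=1/4$ and $N$ large) and of Theorem 4 hold almost surely. This gives the table in Section 1.

## 5 Conclusion

A ratio of two determinants can imitate polynomially many well-separated latent classes. Under the assumptions of Theorem 4, a single determinant with as many parameters captures two. Ratios also reproduce smooth mean-field interactions of arbitrary sign and order among finitely many groups.

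These are statements about representation with full-rank kernels. They do not show that maximum likelihood finds the kernels, or that low-rank DRPPs have the same power. It remains open whether Theorem 1 has an analogue with bounded condition numbers, and what the largest admissible exponent for $C$ is. Total variation approximation of continuous latent factors with arbitrary loadings is also open.

## A Proofs of theorems

### A.1 Proof of Theorem 1

We first treat classes whose expected sizes differ.

**Lemma 3.** Let $|G|=n$, $C\ge2$ and $p_1,\dots,p_C\in(0,1)^G$. Put $\rho_c=\frac1n\sum_ip_{ci}$ and $o_{ci}=p_{ci}/(1-p_{ci})$. Suppose that, for all $c\ne c'$, we have $|\rho_c-\rho_{c'}|\ge\gamma>0$ and the $n$ ratios $o_{c'i}/o_{ci}$ are distinct. Then there are disjoint sets $W_c$ of integers and events $E_c\subseteq\{B:|B|\in W_c\}$ such that $\sum_cP_c\mathbf 1_{E_c}$ is a flag weight and
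$$P_c(E_c)\ge1-2\exp\Big(-\frac{\gamma^6n}{8\cdot10^4\,C^8}\Big).$$

*Proof.* Put $D=\gamma n/C^4$, $b=\gamma D/20$ and $h=\gamma b/10$. The claimed failure probability is $2e^{-h^2/(2n)}$. If $h<3C$, this exceeds one and we take all $E_c$ empty. So assume $h\ge3C\ge6$.

Label the classes so that $\rho_1<\dots<\rho_C$. The Steinitz lemma (Grinberg and Sevast'yanov, 1980) says that vectors in the unit ball of a $C$-dimensional normed space with sum zero can be ordered so that all partial sums have norm at most $C$. We may therefore identify $G$ with $[n]$ so that
$$\Big|\sum_{i\le t}p_{ci}-\rho_ct\Big|\le C\qquad\text{for all }c,t.\tag{3}$$

**Lines.** Choose $\zeta_c$ independently and uniformly in $[0,\gamma n/4]$, and put $\lambda_c(t)=\zeta_c+\rho_c(t-n/2)$. Lines $c$ and $c'$ cross at
$$t_{cc'}=\frac n2+\frac{\zeta_c-\zeta_{c'}}{\rho_{c'}-\rho_c}\in[n/4,\,3n/4].$$
Given two different pairs of classes, pick a class that belongs only to the first. The first crossing time is affine in the corresponding $\zeta$, with slope at least one in absolute value, and the second does not depend on it. So the two times are within $D$ of each other with probability at most $8D/(\gamma n)=8/C^4$. There are fewer than $C^4/8$ pairs of pairs. We can thus fix the $\zeta_c$ so that all crossing times are at least $D$ apart.

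**Blocks.** For each pair, define the *zone* $Z_{cc'}=(s,s']$ with $s=\lfloor t_{cc'}-b\rfloor$ and $s'=\lceil t_{cc'}+b\rceil$. The zones are disjoint, lie in $G$, and have length at most $3b$. Our blocks are the zones and the remaining single items. Every boundary $t$ is at distance at least $b$ from every crossing time, so
$$|\lambda_e(t)-\lambda_{e'}(t)|\ge\gamma b=10h\qquad(e\ne e').\tag{4}$$
The left end $s$ of $Z_{cc'}$ is at distance at least $D/2$ from all other crossing times, so
$$|\lambda_e(s)-\lambda_{e'}(s)|\ge10b\qquad(e\ne e',\ \{e,e'\}\ne\{c,c'\}).\tag{5}$$

**Offsets.** Let $W_c=\{0\le k\le n:|k-\rho_cn|\le h\}$. We want $m(k)=\lfloor\lambda_c(0)\rfloor$ on $W_c$. Since $\lambda_c(0)-\lambda_{c+1}(0)=(\rho_{c+1}-\rho_c)t_{c,c+1}$, the required drop between $W_c$ and $W_{c+1}$ lies between $0$ and $\frac34(\rho_{c+1}-\rho_c)n+1$. The distance between these windows is at least $(\rho_{c+1}-\rho_c)n-2h$, and $2h+1\le\gamma n/4$. So the windows are disjoint, and such an $m$ exists with $m(k)-m(k+1)\in\{0,1\}$.

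**Paths.** Call $B$ *admissible* if $|B|$ lies in some $W_c$ and, at every boundary $t$, some label $\ell(t)$ satisfies $|y_t-\lambda_{\ell(t)}(t)|\le2h$. By (4), the label is unique. If $|B|\in W_c$, then $\ell(0)=\ell(n)=c$. Let $E_c$ consist of the admissible sets with $|B|\in W_c$ and all labels equal to $c$.

By Hoeffding's maximal inequality (Hoeffding, 1963), with $P_c$-probability at least $1-2e^{-h^2/(2n)}$ every count $|B\cap[t]|$ is within $h/2$ of its mean. By (3), it is then within $h$ of $\rho_ct$. Thus $|B|\in W_c$ and $|y_t-\lambda_c(t)|\le h+1$ for all $t$, so $B\in E_c$. This proves the probability bound.

**Excluding changes of label.** Let $B$ be admissible, and suppose a block $(s,s']$ has labels $e$ and $e'$ at its ends. Over this block, the increments of the path and of every line lie in $[0,s'-s]$. Hence
$$|\lambda_e(s)-\lambda_{e'}(s)|\le4h+s'-s.$$
By (4) and (5), either $e=e'$ or the block is the zone of the pair $\{e,e'\}$.

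The crossing times cut $[0,n]$ into real intervals $J$. Each contains boundaries, and these all carry the same label $\ell_J$. The function that equals $\lambda_{\ell_J}$ on each $J$ is continuous, because labels change only where the corresponding lines cross. If $|B|\in W_c$, this function runs from $\lambda_c(0)$ to $\lambda_c(n)$, so $\sum_J|J|\rho_{\ell_J}=n\rho_c$. Therefore
$$\Psi(B):=\sum_J|J|\rho_{\ell_J}^2-n\rho_c^2=\sum_J|J|(\rho_{\ell_J}-\rho_c)^2\ge0,$$
with equality exactly when $B\in E_c$.

Each $\ell_J$ is a function of the height at one boundary, and $c$ is a function of $|B|$. So $\mathbf 1\{B\text{ admissible}\}\,e^{-\Lambda\Psi(B)}$ has the form $f(|B|)\prod_tF_t(y_t)$. Letting $\Lambda\to\infty$ in Lemma 2 shows that
$$\mathbf 1\{B\in E_1\cup\dots\cup E_C\}\prod_Z\big(v_Z(B)/u_Z(B)\big)^2\tag{6}$$
is a flag weight whenever no $u_Z(B)$ vanishes. It remains to choose $u$ and $v$ so that, for every class $e$ and every $B\in E_e$, each block $Z$ contributes $\prod_{i\in B\cap Z}o_{ei}$.

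**Single items.** Put $u_{ij}=1$. Put $v_{ij}=\sqrt{o_{ei}}$ if $|j-\lambda_e(i)|\le2h$, and $v_{ij}=0$ if there is no such $e$. A selected item $i$ uses column $y_i$, so its contribution is correct.

**Zones.** Consider $Z_{cc'}=(s,s']$ with $c<c'$. Put $z_i=\sqrt{o_{c'i}/o_{ci}}$ and $u_{ij}=z_i^j$. The $z_i$ are positive and distinct, so the Vandermonde formula gives $u_Z(B)\ne0$.

Let $a=\lfloor\lambda_c(s)-3h\rfloor$ and $a'=\lceil\lambda_c(s')+3h\rceil$. Define a permutation of $\mathbb Z$ by
$$\psi(j)=\begin{cases}j,&a<j\le a',\\ a'+1,&j=a,\\ j+1,&j<a\text{ or }j>a'.\end{cases}$$
It fixes every interval inside $(a,a']$. It maps every interval $I\supseteq[a,a']$ onto $I+1$.

For $B\in E_e$, the columns used by the zone lie in $H_e=[\lambda_e(s)-2h,\ \lambda_e(s')+2h]$, which has length at most $4b$. By (5), if $e\notin\{c,c'\}$ then $H_e$ meets no other $H_{e'}$. Set
$$v_{ij}=\begin{cases}\sqrt{o_{ei}}\;z_i^{\,j},&j\in H_e\text{ for some }e\notin\{c,c'\},\\ \sqrt{o_{ci}}\;z_i^{\,\psi(j)},&\text{otherwise}.\end{cases}$$
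There are three cases.

- If $B\in E_e$ with $e\notin\{c,c'\}$, the two minors differ only by the row factors $\sqrt{o_{ei}}$.
- If $B\in E_c$, then $(y_s,y_{s'}]\subseteq(a,a']$, so they differ only by the row factors $\sqrt{o_{ci}}$.
- If $B\in E_{c'}$, then (4) and $\rho_{c'}>\rho_c$ give $y_s\le\lambda_c(s)-8h<a$ and $y_{s'}\ge\lambda_c(s')+8h\ge a'$. The set of exponents is shifted by one. Up to a permutation of columns, the row factors are $\sqrt{o_{ci}}\,z_i=\sqrt{o_{c'i}}$.

Thus (6) equals $\prod_{i\in B}o_{ei}$ on $E_e$. Multiplying by the function of $|B|$ that equals $\prod_i(1-p_{ei})$ on $W_e$ completes the proof. ∎

We now prove the theorem. The distance $d(P,\mathrm{DRPP})$ is continuous in $P$, and the bound is continuous in $\delta$. After a small perturbation, we may therefore assume that all $p_{ci}$ lie in $(0,1)$ and that the odds ratios of each pair of classes are distinct. We may also assume $\delta N\ge4C^3$, since otherwise the bound exceeds one.

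We split $\Omega$ into two parts, on each of which the classes have different expected sizes. Ball's plank theorem (Ball, 1991) states that, given $q$ unit functionals $\phi_l$ on a finite-dimensional normed space and real numbers $\theta_l$, some point $\xi$ of the unit ball satisfies $|\phi_l(\xi)-\theta_l|\ge1/q$ for all $l$. Apply it in $\ell_\infty^N$. For each unordered pair of classes, use the functional $\phi=(p_c-p_{c'})/\|p_c-p_{c'}\|_1$ twice, with $\theta=\pm\phi(\mathbf 1)$. Then $x=(\mathbf 1+\xi)/2\in[0,1]^N$ satisfies
$$|\langle p_c-p_{c'},x\rangle|\ge\frac{\delta N}{2C^2},\qquad|\langle p_c-p_{c'},\mathbf 1-x\rangle|\ge\frac{\delta N}{2C^2}.$$

Take a vertex $x'$ of the polytope $\{x'\in[0,1]^N:\langle p_c,x'\rangle=\langle p_c,x\rangle\text{ for all }c\}$. It has at most $C$ fractional coordinates. Put $G_1=\{i:x'_i=1\}$ and $G_2=\Omega\setminus G_1$. On each $G_l$, the expected sizes of any two classes differ by at least $\delta N/(2C^2)-C\ge\delta N/(4C^2)$.

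Apply Lemma 3 to $G_l$ with $n=|G_l|$ and $\gamma=\delta N/(4C^2n)$, so that $\gamma^6n\ge\delta^6N/(4C^2)^6$. Call the resulting objects $\omega_l$, $W_c^l$ and $E_c^l$. Let
$$g(k_1,k_2)=\sum_c\pi_c\mathbf 1\{k_1\in W_c^1,\ k_2\in W_c^2\}.$$
By Corollary 1 and two applications of Lemma 1, the following function is attainable:
$$\begin{aligned}w(A)&=\omega_1(A\cap G_1)\,\omega_2(A\cap G_2)\,g(|A\cap G_1|,|A\cap G_2|)\\&=\sum_c\pi_cP_c(A)\,\mathbf 1\{A\cap G_1\in E_c^1,\ A\cap G_2\in E_c^2\}.\end{aligned}$$
Since $4^6\cdot8\cdot10^4<10^9$, its total mass is at least $1-\varepsilon$, where $\varepsilon$ is the bound in the theorem. We may assume $\varepsilon<1$. Both $P$ and the normalization of $w$ dominate $w$, so their distance is at most $\varepsilon$. ∎

### A.2 Proof of Theorem 2

We use a standard fact about ridge functions (Pinkus, 2015). With $\mathcal A=\{0,\dots,D-1\}^T$, every polynomial of degree less than $D$ on $\mathbb R^T$ can be written as
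$$\sum_{a\in\mathcal A}g_a(\langle a,x\rangle)\tag{7}$$
with univariate polynomials $g_a$. Indeed, suppose a linear functional on forms of degree $j<D$ kills every $\langle a,x\rangle^j$ with $a\in\mathcal A$. It then defines a polynomial in $a$ of degree less than $D$ that vanishes on $\mathcal A$, so it is zero.

Let $N$ be large, and put
$$D=\lfloor N^{1/(T+3)^2}\rfloor,\qquad L=D^{T+2},\qquad L'=L\lfloor N/(L^2D)\rfloor,\qquad H=3LD.$$
By Jackson's theorem, a smooth function on a cube is approximated by polynomials of degree less than $D$ with error $O(D^{-j})$ for every $j$. So some polynomial (7) is within $N^{-2}$ of $\Phi$ on $[-1,2]^T$.

**Safe counts.** Given a shift $s\in\{0,\dots,L'-1\}$, call an integer $j$ *unsafe* if $j+s$ is among the last $L/D$ residues modulo $L$, or among the last $L'/D$ residues modulo $L'$. Otherwise call it *safe*. For uniform $s$, a fixed integer is unsafe with probability at most $2/D$. By averaging, we can fix $s$ so that $0$ is safe and all $n_t(A)$ are safe with $P$-probability $1-O(1/D)$.

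Number the items of each group $1,2,\dots$. Call $A$ *sorted* if it meets every group in an initial segment. For a sorted $A$ with safe counts, put
$$z_t=\lfloor(n_t+s)/L\rfloor-\lfloor s/L\rfloor,\qquad z'_t=\lfloor(n_t+s)/L'\rfloor.$$
Then $|n_t-Lz_t|<L$, $|n_t-L'z'_t|<L'$ and $0\le z'_t<H$.

A *fine class* of group $t$ consists of its items $j$ for which $j+s$ equals one fixed residue among the last $L/D$ modulo $L$. A *coarse class* is defined in the same way from one of the last $L'/D$ residues modulo $L'$, omitting residues that belong to fine classes. Because $0$ and $n_t$ are safe, $A$ has exactly $z_t$ items in each fine class of group $t$, and exactly $z'_t$ in each coarse class.

Each group has $D^{T+1}\ge\sum_{a\in\mathcal A}a_t$ fine classes. For large $N$ it has at least $L'/(2D)\ge TH^T$ coarse classes, because $(T+3)^2>(T+4)+T(T+3)$.

**Counters.** We can therefore choose the following pairwise disjoint sets of items. The stated counts hold for sorted $A$ with safe counts.

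- For $a\in\mathcal A$, let $X_a$ contain $a_t$ fine classes from each group $t$. Then $|A\cap X_a|=\langle a,z\rangle$.
- For $t\le T$, let $Y_t$ contain $H^{l-1}$ coarse classes from each group $l$. Then $|A\cap Y_t|=\sum_lH^{l-1}z'_l$, which determines the vector $z'$.
- Let $Z_t$ consist of the items of group $t$ with safe numbers. Then $|A\cap Z_t|$ determines $n_t$, since it is strictly increasing along the safe values of $n_t$.

Give $X_a$ the weight $\exp\big(Ng_a(L|A\cap X_a|/N)\big)$. Give $Y_t\cup Z_t$ a positive weight, depending only on its two counts, that equals $\exp\big((n_t-Lz_t)\,\partial_t\Phi(L'z'/N)\big)$ on sorted sets with safe counts. By Corollary 1, the product $w$ of these weights is attainable. On sorted sets with safe counts, Taylor's formula gives
$$\log w(A)=N\Phi(n/N)+O\Big(\frac1N+\frac{L^2}N+\frac{LL'}N\Big)=N\Phi(n/N)+O(1/D).$$

Finally, apply Lemma 1 to each group, with the flag weight $\mathbf 1\{|B|\text{ safe}\}\prod_{i\in B}e^{\alpha_i}$. The result equals the unnormalized target times $e^{O(1/D)}$ when all counts are safe, and is zero otherwise. Its normalization is within $O(1/D)$ of $P$. For the statement about $k$-DRPPs, choose $s$ by averaging against $P(\cdot\mid|A|=k)$ instead. ∎

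### A.3 Proof of Theorem 3

Approximate $\Phi$ by a polynomial that vanishes at zero, and round the features to a finite net with $T$ points. At a cost of $\eta/2$, the target becomes $\Phi_1(n(A)/N)$. Here $T$ and the polynomial $\Phi_1$ depend only on $\Phi$ and $\eta$, and $\Phi_1(0)=0$. Implicit constants below depend only on $\Phi_1$ and $T$, unless a subscript says otherwise.

**A model of fixed size.** Take $T$ groups of $m$ items, with $m$ large. Write $\Phi_1$ in the form (7) for a fixed $D$, and let $L=D^{T+1}$. Choose disjoint sets $X_a$ that contain $a_t$ residue classes modulo $L$ from each group $t$. Every sorted $A$ has $|A\cap X_a|=\langle a,n\rangle/L+O(1)$. Give $X_a$ the weight $\exp\big(mg_a(L|A\cap X_a|/m)\big)$, and sort every group by Lemma 1. This yields kernels $K_0,S_0$ with
$$\log\frac{\det K_0[A]}{\det S_0[A]}=m\Phi_1(n(A)/m)+O(1)\qquad\text{for all }A.\tag{8}$$
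The scalar in Definition 1 is absorbed in the error, as one sees at $A=\emptyset$.

Apply the construction of Lemma 1 once more to every group, with $V=U$ and a common small $\tau$. Call the result $K_1,S_1$. By (1), it still satisfies (8). Let $k(n)$ and $s(n)$ be the sums of $\det K_1[A]$ and $\det S_1[A]$ over the sets with counts $n$. Then
$$\log\frac{k(n)}{s(n)}=m\Phi_1(n/m)+O(1).\tag{9}$$
Also by (1), each of $k(n)$ and $s(n)$ equals $\tau^{\sum_tn_t(n_t+1)}$ times a factor with a positive limit as $\tau\to0$. Fix $\tau$ so small that all these factors lie in $[\tau^{1/2},\tau^{-1/2}]$. Choose $\kappa>1$ so that the eigenvalues of $K_1,S_1$ lie in $[1/\kappa,\kappa]$. It depends on $m$ but not on $N$.

**Many copies.** Let $M=\lceil N/m\rceil$, and let $K_2,S_2$ be direct sums of $M$ copies of $K_1,S_1$. Each group now has $Mm\ge N$ items. The sums of minors become
$$k_M(n)=\sum_{n^1+\dots+n^M=n}\ \prod_jk(n^j),$$
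and similarly for $s_M(n)$. Each sum has at most $(m+1)^{TM}$ terms.

Compare the largest term of either sum with a decomposition in which $|n^j_t-n_t/M|<1$ for all $j,t$. The choice of $\tau$ shows that the largest term satisfies
$$\sum_j\|n^j-n/M\|_2^2\le(T+1)M.$$
For any decomposition with this property, the Lipschitz continuity of $\Phi_1$ on $[0,1]^T$ and the Cauchy–Schwarz inequality give
$$\sum_jm\Phi_1(n^j/m)=Mm\,\Phi_1\big(n/(Mm)\big)+O(M).$$
Applying (9) at the maximizer of each sum, we obtain, for $n\in\{0,\dots,N\}^T$ and $N\ge m$,
$$\log\frac{k_M(n)}{s_M(n)}=N\Phi_1(n/N)+O\Big(m+\frac{N\log m}m\Big).\tag{10}$$

**Random rotation.** Let $R=R_1\oplus\dots\oplus R_T$, where the $R_t$ are independent Haar matrices in $SO(Mm)$ acting on the groups. Put $K=RK_2R^\top$ and $S=RS_2R^\top$. Identify the items of $\Omega_t$ with some of the coordinates of group $t$.

If $X$ is diagonal and constant on each group, then $\det(I+XK)=\det(I+XK_2)$. So the minors of $K$ with counts $n$ still sum to $k_M(n)$. By invariance under signed permutations, they all have the same law. Hence
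$$\mathbb E\det K[A]=k_M(n(A))\Big/\prod_t\binom{Mm}{n_t(A)},\tag{11}$$
and likewise for $S$.

For $A\subseteq\Omega$, the function $R\mapsto\log\det K[A]$ is $2\kappa^2\sqrt N$-Lipschitz in the Frobenius norm. On a product of copies of $SO(q)$ with $q\ge3$, a $\Lambda$-Lipschitz function deviates from its mean by more than $x$ with probability at most $2\exp(-c_0qx^2/\Lambda^2)$, where $c_0>0$ is an absolute constant (Meckes, 2019, Chapter 5). Thus $\log\det K[A]$ is sub-Gaussian with parameter $O_\kappa(1)$, and its mean is $\log\mathbb E\det K[A]+O_\kappa(1)$.

A union bound over the $2^N$ sets and the two matrices now gives an $R$ for which every log-minor is within $O_\kappa(\sqrt N)$ of the logarithm of the expected minor. The binomial coefficients in (11) cancel in the ratio. By (10),
$$\frac1N\log\frac{\det K[A]}{\det S[A]}=\Phi_1(n(A)/N)+O\Big(\frac{\log m}m\Big)+O_{m,\kappa}(N^{-1/2}).$$
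Choose $m$ large, and then $N_0$. Restricting $K$ and $S$ to $\Omega$ preserves the eigenvalue bounds. ∎

### A.4 Proof of Theorem 4

We use one classical determinant. Suppose that row $i$ of a matrix has diagonal entry $\mu_i$, entries $a\nu_i$ to its right, and entries $b\nu_i$ to its left, with $a\ne b$. Then the determinant is
$$\frac{a\prod_i(\mu_i-b\nu_i)-b\prod_i(\mu_i-a\nu_i)}{a-b}.\tag{12}$$
Indeed, adding $x\nu_i$ to every entry of each row $i$ changes the determinant affinely in $x$, and the matrix is triangular at $x=-a$ and at $x=-b$.

**Upper bounds.** The product law of class 1 is a limit of DPPs with diagonal kernels, and it is within $1-\pi_1$ of $P_N$. For two classes, take $a=\pi_1/(\pi_1+\pi_2)$, $b=a-1$, $\nu=p_1-p_2$ and $\mu=ap_1+(1-a)p_2$. By (12), the principal minor on $B$ is $a\prod_{i\in B}p_{1i}+(1-a)\prod_{i\in B}p_{2i}$. So the renormalized mixture of the two largest classes is determinantal, and it is within $1-\pi_1-\pi_2$ of $P_N$.

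**Passing to a limit.** Let $Q_N$ be determinantal, and pass to a subsequence along which $\mathrm{TV}(P_N,Q_N)$ tends to its lower limit. Among the items in the hypothesis, the pigeonhole principle gives sets of growing size on which the vectors $(p_{ci})_c$ have diameter tending to zero. Number these items first. Along a further subsequence, their vectors converge to a point $q$ with distinct coordinates, and all finite marginals of $Q_N$ converge.

We obtain two laws on sequences $x\in\{0,1\}^{\mathbb N}$, namely $P=\sum_c\pi_c\,\mathrm{Ber}(q_c)^{\otimes\mathbb N}$ and a limit $Q$. They satisfy $\mathrm{TV}(P,Q)\le\liminf\mathrm{TV}(P_N,Q_N)$. Write the minimum of the two measures as $fP$ with $0\le f\le1$, and put $w_c=\pi_c\int f\,d\,\mathrm{Ber}(q_c)^{\otimes\mathbb N}$. Then
$$1-\mathrm{TV}(P,Q)=\sum_cw_c,\qquad0\le w_c\le\pi_c.$$
It suffices to show that at most two $w_c$ are positive, and at most one in the NDPP case.

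By the infinite Ramsey theorem and a diagonal argument, we can keep an infinite set of coordinates along which
$$Q(x_{i_1}=\dots=x_{i_k}=1)\to d_k\qquad(k\le4,\ i_1<\dots<i_k,\ i_1\to\infty).$$
Put $d_0=1$, and let $\bar x_r$ be the mean of the kept coordinates $r+1,\dots,2r$. Then $\mathbb E_Q\bar x_r^k\to d_k$ for $k\le4$. For every polynomial $g(x)=g_0+g_1x+g_2x^2$, the inequality $Q\ge fP$ and the law of large numbers give
$$\sum_{i,j}g_ig_jd_{i+j}=\lim_r\mathbb E_Q\,g(\bar x_r)^2\ge\sum_cw_c\,g(q_c)^2.\tag{13}$$
Let $v=d_2-d_1^2\ge0$. If $v=0$, then (13) with $g(x)=x-d_1$ shows that at most one $w_c$ is positive.

**NDPPs.** If $L+L^\top\succeq0$, then $\|Ly\|\le\|(I+L)y\|$ for all $y$, so $\|M\|\le1$. Therefore
$$\operatorname{Var}|A\cap B|=\operatorname{tr}M[B]-\operatorname{tr}(M[B]^2)\le2|B|.$$
This bound passes to $Q$ and forces $v=0$.

**Arbitrary kernels.** Suppose $v>0$. Restricting the kernels of $Q_N$ to nine late kept coordinates gives a sequence of real $9\times9$ matrices $M$ whose principal minors of each order $k\le4$ tend to $d_k$. Then $M_{ii}\to d_1$ and $M_{ij}M_{ji}\to-v$ for $i\ne j$. For each triple, the two cyclic products $M_{ij}M_{jl}M_{li}$ and $M_{il}M_{lj}M_{ji}$ have product tending to $-v^3$ and sum tending to $d_3-d_1^3-3d_1v$. In particular, they are bounded.

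Conjugate by a diagonal matrix so that $M_{9j}=1$ for $j\le8$. This preserves the principal minors and gives $M_{j9}\to-v$. The triples through index $9$ show that all entries are bounded, so we may pass to a limiting matrix. In that matrix, both $M_{ij}+M_{ji}$ and $M_{ij}M_{ji}=-v$ are the same for all distinct $i,j\le8$. Hence $\{M_{ij},M_{ji}\}=\{a,b\}$ for fixed $a>0>b$.

Orient $i\to j$ when $M_{ij}=a$. Every tournament on eight vertices contains a transitive tournament on four. Applying (12) to those four indices and their subsets gives
$$d_k=\frac{a(d_1-b)^k-b(d_1-a)^k}{a-b},\qquad0\le k\le4.$$
The left side of (13) therefore vanishes for $g(x)=(x-d_1+a)(x-d_1+b)$. Since $g$ has two roots and the $q_c$ are distinct, at most two $w_c$ are positive. ∎
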